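# Quasi-polynomial Time Policies via a Variability Margin in Multistage Stochastic Linear Programming with Independent Right-hand-side Noise

Claude

*Autonomous unpublished manuscript*

Worst-case bounds for the standard methods of multistage stochastic linear programming are exponential in either the number of stages or the dimension of the state. We show that a small margin in the variability of the data removes both exponentials. We consider bounded models with relatively complete recourse in which only the right-hand side is random, and is a sum of independent, finitely supported shocks. Let $V(\theta)$ be the optimal value when all deviations from the mean are multiplied by $\theta$. We compute a policy that is feasible in every scenario of the true model and has expected cost at most $V(1+\varepsilon)+\eta\Gamma$, where $\Gamma$ is the range of the objective in the mean-value linear program. For fixed $\varepsilon$, and with $\eta$ and the outcome probabilities at least inverse polynomial, the running time is quasi-polynomial in the size of the model, for any horizon and dimension. The method can be made deterministic, so that its bounds hold with certainty. For a class of covering models with polynomially bounded emergency cost, it gives relative error $O(\varepsilon)$. The exponent of the randomized method is linear in $1/\varepsilon$ up to logarithms, and this is optimal under the randomized Exponential Time Hypothesis.

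*Key words:* Stochastic Linear Programming, Multistage Models, Decision Rules, Computational Complexity

## 1. Introduction

Sen and Liu (2016) ask how to recommend a decision, and vouch for its quality, when a stochastic linear program (SLP) has far too many scenarios to list. For two-stage models they combine the structure of fixed recourse with a compromise among replications. They settle for statistical bounds, regarding deterministic verification as out of reach.

With many stages, even statistical guarantees have been expensive. Shapiro and Nemirovski (2005) argue that multistage models are generically intractable already at moderate accuracy. In this paper we show that two features of Sen and Liu's main example, a fixed constraint matrix and independent shocks on the right-hand side, are enough to control a model with any number of stages.

Let $\omega_1,\dots,\omega_T$ be independent. Each has at most $q\ge2$ explicitly listed outcomes, and every outcome has probability at least $\alpha\in(0,1/2]$. A *policy* $x=(x_0,\dots,x_T)$ takes values in $\mathbb R^n$, and its block $x_t$ depends only on $\omega_1,\dots,\omega_t$. For $\theta\ge 0$ define

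$$V(\theta)=\min\ E[c^\top x(\omega)] \tag{1a}$$

$$\text{s.t.}\quad \sum_{r=0}^{t}A_{tr}x_r(\omega)=\bar b_t+\theta\sum_{r=1}^{t}\xi_{tr}(\omega_r),\qquad x_t(\omega)\ge0\qquad\text{for all } t,\omega. \tag{1b}$$

Here $E[\xi_{tr}]=0$, all data are rational, and $V(\theta)=\infty$ if no policy is feasible. We abbreviate the equations as $Ax=\bar b+\theta\xi(\omega)$. The true model is $\theta=1$, and $\theta=0$ is the mean-value problem. Let

$$X^\circ=\{x\ge0: Ax=\bar b\},\qquad \Gamma=\max_{X^\circ}c^\top x-\min_{X^\circ}c^\top x .$$

A shock may affect all later right-hand sides, so linear autoregressive demands are allowed. A period with several independent shocks is written as several stages, some without decisions.

Our main result (Theorem 1) applies when $X^\circ$ is bounded and recourse is relatively complete. It finds a feasible policy for the true model with expected cost at most $V(1+\varepsilon)+\eta\Gamma$. Apart from a polynomial in the input length, its running time is

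$$(Tq)^{O(K)},\qquad K=O\Big(\frac1\varepsilon\log\frac{n}{\alpha\varepsilon\eta}\Big). \tag{2}$$

Thus the policy competes with an optimal planner whose forecast errors are larger by a fraction $\varepsilon$. We call $\varepsilon$ the *variability margin*.

The paper is organized around four questions.

1. Can the exponential dependence on horizon and on dimension be removed at the same time?
2. Can upper and lower bounds be verified without sampling?
3. When does a variability margin give a small error in the usual sense?
4. Is the margin necessary, and what does it cost to reduce it?

Section 2 introduces an example and reviews earlier work. Section 3 presents the algorithms. Section 4 gives the relative error guarantee and the lower bound. Longer proofs are in the appendices.

## 2. Motivation: Network Planning over Many Periods

The SSN model (Sen et al. 1994) allocates a capacity budget to 89 links and then routes 86 independent demands, so as to minimize the expected number of lost calls. It has roughly $10^{70}$ scenarios. Suppose that the planner may instead spend the budget over many periods while observing demand.

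Let each demand $d_i\ge0$, indexed by origin-destination pair and period, be a sum of independent shocks, with largest value $d_i^{\max}$. Require that routed calls plus lost calls $s_i$ be at least $d_i$, and impose the harmless bound $s_i\le 2d_i^{\max}$. With slack variables, this is a bounded instance of (1) with relatively complete recourse, and $\Gamma\le2\sum_i d_i^{\max}$. Extra demand can always be turned away, so for $\varepsilon\le 1$,

$$V(1+\varepsilon)-V(1)\le\varepsilon\sum_iE\big[(d_i-E d_i)_+\big]. \tag{3}$$

The margin therefore costs at most a fraction $\varepsilon$ of the expected demand in excess of the forecast.

### 2.1. Sampling and Decomposition

Sampled scenario trees grow exponentially with the number of periods (Shapiro and Nemirovski 2005). The schemes of Swamy and Shmoys (2012) and Lan and Zhou (2021) are polynomial when that number is fixed. Stochastic dual dynamic programming (Pereira and Pinto 1991) depends mildly on the horizon, but its worst-case bounds are exponential in the state dimension (Lan 2022, Zhang and Sun 2022; see also Leclère 2026). The approximation schemes of Halman et al. (2014) require a scalar state.

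Zhang and Jaillet (2025) and Cetin et al. (2025) avoid an exponential in the horizon by evaluating gradient iterates recursively, and they allow dependent data. Their effort is exponential in the number of gradient steps, which depends on both the accuracy and the scaling of the model. No Lipschitz constant or condition number of $A$ appears in (2).

Compromise decisions have been extended to multistage models by Xu and Sen (2023), and their reliability is studied by Diao and Sen (2024). Those papers concern the variance and bias of replicated runs. At very high accuracy, even two-stage models are #P-hard (Dyer and Stougie 2006, Hanasusanto et al. 2016).

### 2.2. Decision Rules

Another approach restricts the policy to be linear (Chen et al. 2008, Kuhn et al. 2011) or polynomial (Bampou and Kuhn 2011) in the data. The loss can then be bounded after solving. We prove in advance that logarithmic degree suffices. To our knowledge, no earlier method attains the guarantee of Theorem 1 in time subexponential in both horizon and dimension.

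The analytic tool is low-degree approximation, familiar from learning theory (Linial et al. 1993, Kalai et al. 2008). In that setting, one needs the target function to be insensitive to noise. An optimal policy need not be. The observation behind our result is that adding noise to a feasible policy produces an *exactly feasible* policy for a slightly less variable model. Comparison with a slightly shrunken distribution also appears in Meka (2015), for Gaussian integration.

## 3. Algorithmic Concepts

**Assumptions.** In addition to the form (1), we assume the following.

1. The mean-value region $X^\circ$ is nonempty and bounded.
2. Recourse is relatively complete at $\theta=1$. That is, for every $t\ge 0$, decisions satisfying the constraints before stage $t$ can be extended to stage $t$ under every outcome.

We fix rational $\varepsilon,\eta\in(0,1/2]$ and put $\zeta=\varepsilon\eta/10$. The function $V$ is convex, since policies can be averaged. It is nondecreasing, since a policy can be averaged with its own mean.

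### 3.1. Compromise Policies and Rules of Low Degree

We first remove the scale of the model. Call $x\ge0$ a *trajectory at level $\theta$* if $Ax=\bar b+\theta\xi(\omega)$ for some $\omega$.

**Lemma 1.** Let Assumptions 1 and 2 hold. If $\Gamma=0$, all feasible policies are optimal. Otherwise the model can be transformed in polynomial time into an equivalent one with at most $n$ variables, in which expected costs are shifted by $V(0)$ and divided by $\Gamma$, and in which:

(a) $0\le c_j\le1$ for all $j$;

(b) some $x^\circ\in X^\circ$ has $1/n\le x_j^\circ\le 1$ for all $j$, and $c^\top x^\circ\le1$;

(c) if $V(\theta)<\infty$, every trajectory at level $\theta$ has $x_j\le1/\alpha$ for all $j$, and $c^\top x\le1/\alpha$.

*Proof.* See Appendix A.

The constructions below use these units. The theorems are stated in the original ones.

A function of $\omega$ has *degree at most $K$* if it is a sum of functions that each depend on at most $K$ shocks. Let $\Pi_K$ be the orthogonal projection onto such functions. Every $f$ has an orthogonal decomposition $f=\sum_S f^{=S}$ over sets $S$ of shocks. The component $f^{=S}$ depends only on $\omega_S$, and it vanishes if $f$ does not depend on some member of $S$. We have $\Pi_Kf=\sum_{|S|\le K}f^{=S}$ (O'Donnell 2014, Chapter 8).

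Given $\omega$, form a *replication* $\omega'$ by keeping each shock with probability $\rho$ and redrawing it otherwise, independently. Define $N_\rho f(\omega)=E[f(\omega')\mid\omega]$. Then $N_\rho f=\sum_S\rho^{|S|}f^{=S}$, and hence

$$\|N_\rho f-\Pi_KN_\rho f\|_2\le\rho^K\|f\|_2. \tag{4}$$

For a policy $x$, the policy $N_\rho x$ is a compromise among the decisions that $x$ would make on replications of the observed history.

**Lemma 2.** Let $x$ be feasible at level $\theta$, and let $K\ge1$. Then $N_\rho x$ is feasible at level $\rho\theta$. Its truncation $\Pi_KN_\rho x$ is a policy that satisfies the equations at level $\rho\theta$. Both have the same expected cost as $x$.

*Proof.* Both operators preserve means, preserve dependence on $\omega_1,\dots,\omega_t$ alone, and commute with the constant matrix $A$. Because $\xi$ is a sum of centered functions of single shocks, $N_\rho\xi=\rho\xi$ and $\Pi_K\xi=\xi$. Finally, $N_\rho$ preserves nonnegativity. ∎

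Truncation can violate only the sign constraints, and (4) bounds the violation independently of $T$. We handle it with a safety stock and a penalty.

Let $\mathcal H_K$ be the space of policies of degree at most $K$, without sign restrictions. Its dimension $D$ is at most $n(Tq+1)^K$. Define

$$\mathcal A_K=\{p\in\mathcal H_K: Ap=\bar b+\xi\},\qquad m=\frac{\zeta}{n},\qquad \lambda=\frac1{\alpha m},$$

$$\varphi(x)=c^\top x+\lambda\sum_j(m-x_j)_+,\qquad \Phi(p)=E[\varphi(p(\omega))]. \tag{5}$$

A rule $p\in\mathcal A_K$ gives a *repaired policy* $\hat p$. It follows $p$ until the first stage at which $p$ prescribes a negative component. From that stage on it takes any basic feasible decisions, which exist by Assumption 2.

**Proposition 1.** Let Assumptions 1 and 2 hold.

(a) For every $p\in\mathcal A_K$, the policy $\hat p$ is feasible at $\theta=1$, and $E[c^\top\hat p]\le\Phi(p)$.

(b) Let $K=\lceil(4/\varepsilon)\ln(n/(\alpha\zeta))\rceil$. If $V(1+\varepsilon)<\infty$, some $p^*\in\mathcal A_K$ satisfies $\Phi(p^*)\le V(1+\varepsilon)+2\zeta$ and $E\|p^*\|^2\le n/\alpha^2$.

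*Proof.* See Appendix A.

Minimizing $\Phi$ over $\mathcal A_K$ is a convex problem with a single expectation. It can be solved from independent sample paths, with no scenario tree. The procedure is as follows.

1. (Initialize.) Apply Lemma 1 and choose $K$ as in Proposition 1.
2. (Optimize.) Run the projected stochastic subgradient method on $\Phi$ over $\mathcal A_K$, and average the iterates.
3. (Validate.) Repeat step 2 independently, simulate each repaired policy, and keep the best.

**Theorem 1.** Let model (1) satisfy Assumptions 1 and 2, and let $\beta\in(0,1/2]$. The procedure returns a number $U$ and a policy $\hat p$ that is feasible in every scenario at $\theta=1$. With probability at least $1-\beta$,

$$V(1)\le E[c^\top\hat p]\le U\le V(1+\varepsilon)+\eta\Gamma. \tag{6}$$

The time to compute the policy, and to execute it on any scenario, is $(Tq)^{O(K)}$ times a polynomial in the input length and $\log(1/\beta)$, with $K$ as in (2).

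*Proof.* See Appendix A.

**Remark 1.** The last inequality in (6) says nothing if the inflated model is infeasible. Shortage variables can prevent this, as in (3). Section 4.1 treats a class for which inflated data are never needed.

### 3.2. Deterministic Bounds

A distribution $\mu$ on scenarios is *$k$-wise independent* if any $k$ shocks have their true joint law under $\mu$. Such a distribution, with at most $(Tq+1)^k$ scenarios, can be constructed deterministically in time polynomial in that number and the input length (Koller and Megiddo 1994).

This distribution integrates functions of degree at most $k$ exactly. The penalty in (5), however, does not have low degree. The next lemma bridges the gap.

**Lemma 3.** There is an absolute constant $C$ with the following property. Let $\rho\in[1/2,1)$ and $\delta\in(0,1/2]$, and let $z$ be a function of $\omega$ with values in $[0,1]$. Then there is a function $Q\ge0$ with $\|N_\rho z-Q\|_2\le\delta$ and degree at most

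$$K_0(\rho,\delta)=C(1-\rho)^{-3/2}\log^{10}(1/\delta).$$

*Proof.* See Appendix B.

Approximations of this kind underlie lower bounds for extended formulations (Lee et al. 2015, Kothari et al. 2017, Brown-Cohen and Raghavendra 2019). Noise and bounded independence appear in recent work on that subject (Kothari and Lin 2026; arXiv:2612.35578). We use the lemma as a tool and claim no priority for the general idea. We give a full proof because we need arbitrary marginals and a degree independent of $T$.

Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, and $u_-=\max(-u,0)$.

**Lemma 4.** Let $\rho,\delta$ be as in Lemma 3, let $K\ge K_0(\rho,\delta)$, and let $\mu$ be $2K$-wise independent.

(a) If $0\le z\le1$, then $\|(\Pi_KN_\rho z)_-\|_\mu\le\delta$.

(b) If $u$ has degree at most $K$, then $E[(N_\rho u)_-]\le\|u_-\|_\mu+\delta\|u\|_2$.

*Proof.* See Appendix A.

By (a), a smoothed and truncated optimal policy is nearly nonnegative on the short list of scenarios. By (b), any rule of moderate norm that passes this test is nearly nonnegative under the true distribution after one more smoothing.

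**Theorem 2.** Let model (1) satisfy Assumptions 1 and 2. A deterministic algorithm returns a feasible policy and a number $U$ for which (6) holds with certainty. Its main step is one convex quadratic program. Its running time is a polynomial in the input length times $(Tq)^{O(K')}$, where

$$K'=O\Big(\varepsilon^{-3/2}\log^{10}\frac n{\alpha\varepsilon\eta}\Big).$$

*Proof.* See Appendix A.

A second run supplies a lower bound.

**Corollary 1.** Suppose in addition that recourse is relatively complete at $\theta=1/(1+\varepsilon)$. In the time of Theorem 2, one can deterministically compute $L\le V(1)\le U$ with

$$U-L\le V(1+\varepsilon)-V(1-\varepsilon)+2\eta\Gamma\le2\varepsilon\,[V(2)-V(1)]+2\eta\Gamma .$$

*Proof.* Apply Theorem 2 with $\xi$ replaced by $\xi/(1+\varepsilon)$. It returns $U'$ with $V(1-\varepsilon)\le U'\le V(1)+\eta\Gamma$. Put $L=U'-\eta\Gamma$. The last inequality follows from the convexity of $V$. ∎

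## 4. Further Results

### 4.1. Relative Error for Covering Models

Consider

$$v^*=\min\{E[c^\top x]:\ Ax(\omega)\ge d(\omega),\ x(\omega)\ge0,\ x\text{ a policy}\}, \tag{7}$$

with $A$ and $d=\bar b+\xi$ structured as in (1). We call (7) a *covering model* if:

- $c\ge0$, $d(\omega)\ge0$, and $A_{tr}\ge0$ for $r<t$. The diagonal blocks may have any signs.
- No nonzero $x\ge0$ has $Ax\ge0$ and $c^\top x=0$.
- There is an *emergency plan* $x^e\ge0$ with $A_{tt}x^e_t\ge d_t(\omega)$ for all $t$ and $\omega$.

An example is the network of Section 2 built from scratch, with positive prices for capacity and lost calls in place of a budget. Lead times are allowed, and the emergency plan turns every call away.

Let $v^\circ$ be the optimal value of the mean-value problem of (7). Assume $v^\circ>0$ and put $\kappa=c^\top x^e/v^\circ$. Let $\bar n$ be $T$ plus the number of rows and columns of $A$.

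**Theorem 3.** For a covering model with $v^\circ>0$, a feasible policy of expected cost at most $(1+\varepsilon)^2v^*$ can be found with probability at least $1-\beta$. The time is a polynomial in the input length and $\log(1/\beta)$, multiplied by

$$(Tq)^{O(\varepsilon^{-1}\log(\bar n\kappa/(\alpha\varepsilon)))}.$$

The same guarantee holds deterministically with exponent $O(\varepsilon^{-3/2}\log^{10}(\bar n\kappa/(\alpha\varepsilon)))$.

*Proof.* See Appendix A.

When $\kappa$ and $1/\alpha$ are polynomially bounded, this is a quasi-polynomial approximation scheme in the ordinary sense, with the number of stages as part of the input.

### 4.2. The Price of a Smaller Margin

The randomized Exponential Time Hypothesis (ETH) states that, for some $a_0>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{a_0N})$. The following theorem is proved by writing the sum-check protocol of Lund et al. (1992) as an instance of (1).

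**Theorem 4.** Let $\psi$ be a CNF formula on $T$ variables, each occurring at most three times, and let $q\ge30T$ be prime. In time polynomial in $T$ and $q$, one can construct an instance of (1) that satisfies Assumptions 1 and 2, has $\alpha=1/q$ and $\Gamma\le4T(T+1)$, and has these properties.

(a) If $q$ divides the number of satisfying assignments of $\psi$, then $0\le V(1+\varepsilon)\le4T\varepsilon$ for $0\le\varepsilon\le1$.

(b) Otherwise, $V(1)\ge9/10$.

Consequently, approximating $V(1)$ within $2/5$ on these instances is NP-hard under Turing reductions. Under randomized ETH, there is also a constant $a>0$ with the following property. No algorithm finds $U\in[V(1),V(1+\varepsilon)+\eta\Gamma]$ with probability $2/3$, on all instances satisfying Assumptions 1 and 2, in time $2^{a/\varepsilon}$ times a quasi-polynomial in the input length and $1/(\alpha\varepsilon\eta)$.

*Proof.* See Appendix A.

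## 5. Conclusions

We return to the questions of Section 1. All answers concern model (1), with independent, finitely supported shocks on the right-hand side.

1. *Can both exponentials be removed?* Yes, for bounded models with relatively complete recourse, given a fixed variability margin. The time is quasi-polynomial when $1/\alpha$ and $1/\eta$ are polynomially bounded.

2. *Can bounds be verified without sampling?* Yes. Under the same conditions, a quasi-polynomial list of scenarios certifies the upper bound. Corollary 1 gives the lower bound when recourse is also relatively complete for slightly shrunken data.

3. *When does the margin give a small error?* It costs at most $\varepsilon[V(2)-V(1)]$. For SSN it is bounded by (3), and for covering models it gives a relative error.

4. *Is the margin necessary?* Without it, even constant absolute accuracy is NP-hard. With it, the logarithm of the optimal running time is of order $1/\varepsilon$, up to polylogarithmic factors and assuming randomized ETH.

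These are worst-case complexity results. We report no computations, and the constant in Lemma 3 is far too large for practical use. We do not treat random costs or random matrices, including the random technology matrix that Sen and Liu allow. Whether polynomial time is possible for each fixed $\varepsilon$ remains open.

## Appendix A: Proofs

### Proof of Lemma 1

Let $\pi$ be an optimal dual solution of the mean-value problem, and replace $c$ by $c-A^\top\pi\ge0$. Since $E[\xi]=0$, this subtracts $\pi^\top\bar b=V(0)$ from the expected cost of every feasible policy, at every level. Now $0\le c^\top x\le\Gamma$ on $X^\circ$. Let $r_j=\max_{X^\circ}x_j$, so that $c_jr_j\le\Gamma$.

Suppose that $\tilde x$ is a feasible policy at level $\theta$, and let $x$ be a trajectory at that level for the scenario $\omega$. Let $P_t$ be the law of the $t$-th shock, and let $P'$ be the product distribution with marginals $(P_t-\alpha\delta_{\omega_t})/(1-\alpha)$. Additivity of $\xi$ gives $\alpha\xi(\omega)+(1-\alpha)E_{P'}[\xi]=0$. Therefore

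$$\alpha x+(1-\alpha)E_{P'}[\tilde x]\in X^\circ .$$

Both terms are nonnegative, so $x_j\le r_j/\alpha$ and $c^\top x\le\Gamma/\alpha$. This settles the case $\Gamma=0$.

Variables with $r_j=0$ vanish on all these trajectories and may be deleted. Assumption 2 is preserved, because every partial trajectory extends to a complete one. Rescale the remaining variables so that $r_j=1$, and divide the objective by $\Gamma$. This gives (a) and (c). For (b), average one maximizer over $X^\circ$ of each coordinate. ∎

### Proof of Proposition 1

(a) Feasibility follows from the definition of $\hat p$. If $p(\omega)\ge0$, then $c^\top\hat p(\omega)=c^\top p(\omega)\le\varphi(p(\omega))$.

Otherwise some $p_j(\omega)$ is negative. Since $0\le c_j\le1\le\lambda$, each summand $c_jx_j+\lambda(m-x_j)_+$ is nonnegative, and it is at least $\lambda m$ when $x_j<0$. Hence $\varphi(p(\omega))\ge1/\alpha\ge c^\top\hat p(\omega)$, by Lemma 1(c).

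(b) Let $x^*$ be optimal at level $1+\varepsilon$. Put

$$\rho=\frac1{(1+\varepsilon)(1-\zeta)},\qquad p^*=(1-\zeta)\,\Pi_KN_\rho x^*+\zeta x^\circ .$$

Since $\zeta\le\varepsilon/20$, we have $\rho\le1/(1+0.9\varepsilon)\le e^{-\varepsilon/2}$. Thus $\rho^K\le(\alpha\zeta/n)^2$.

By Lemma 2, $p^*\in\mathcal A_K$ and $E[c^\top p^*]\le V(1+\varepsilon)+\zeta$. By Lemma 1, $\|p_j^*\|_2\le1/\alpha$ for each $j$. Finally, $N_\rho x_j^*\ge0$ and $\zeta x_j^\circ\ge m$, so

$$(m-p_j^*)_+\le|N_\rho x_j^*-\Pi_KN_\rho x_j^*| .$$

By (4), the expected penalty is at most $\lambda n\rho^K/\alpha\le\zeta$. ∎

### Proof of Theorem 1

Give $\mathcal H_K$ the inner product $E[p^\top p']$. For each shock, choose a rational orthogonal basis of functions that contains the constant. Products of these give a rational orthogonal basis of $\mathcal H_K$, in which $\mathcal A_K$ is described by explicit linear equations. The set $\mathcal A_K$ is nonempty, since it contains the truncation of any feasible policy. Let $p^1$ be its element of least norm.

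At iteration $i$, draw a scenario $\omega$ and choose $g\in\partial\varphi(p^i(\omega))$. Then $|g_j|\le\lambda$. Let $G\in\mathcal H_K$ represent the functional $p\mapsto g^\top p(\omega)$. Its conditional mean is a subgradient of $\Phi$ at $p^i$. Expanding each component in an orthonormal basis gives $E\|G\|^2\le\lambda^2D$. Let $p^{i+1}$ be the projection of $p^i-\gamma G$ onto $\mathcal A_K$.

Assume $V_+:=V(1+\varepsilon)<\infty$. The usual estimate (Nemirovski et al. 2009) is

$$E\|p^{i+1}-p^*\|^2\le E\|p^i-p^*\|^2-2\gamma E[\Phi(p^i)-\Phi(p^*)]+\gamma^2\lambda^2D .$$

Also $\|p^1-p^*\|^2\le\|p^*\|^2\le n/\alpha^2$. Take $\gamma=\zeta/(\lambda^2D)$ and sum over $\lceil n\lambda^2D/(\alpha\zeta)^2\rceil$ iterations. The average iterate $\bar p$ then satisfies $E[\Phi(\bar p)]\le\Phi(p^*)+\zeta$.

Let $J$ be the expected cost of the repaired policy of $\bar p$. By Lemma 1 and Proposition 1, $0\le J\le1/\alpha$ and $E[J]\le V_++3\zeta$. Since $V_+\le1/\alpha$, Markov's inequality gives

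$$P(J\le V_++4\zeta)\ge\frac{\zeta}{V_++4\zeta}\ge\frac{\alpha\zeta}2 .$$

Among $\lceil2\ln(2/\beta)/(\alpha\zeta)\rceil$ independent runs, at least one meets this bound with probability $1-\beta/2$ or more.

By Hoeffding's inequality, a number of simulations polynomial in $1/(\alpha\zeta)$ and $\log(1/\beta)$ estimates every $J$ within $\zeta$, with probability at least $1-\beta/2$. Return the policy with the least estimate, and let $U$ be that estimate plus $\zeta$. Then $J\le U\le V_++6\zeta$, and $6\zeta\le\eta$. If $V_+=\infty$, only the simulation bound is needed.

Each iterate is $p^1$ plus a sum of vectors obtained from one fixed rational projection, so bit lengths remain polynomial. The same holds for the basic solutions used in the repair. The total work is polynomial in $D$, $n/(\alpha\zeta)$, $\log(1/\beta)$ and the input length, and $n/(\alpha\zeta)\le2^K$. ∎

### Proof of Lemma 4

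(a) Take $Q$ from Lemma 3 and put $g=\Pi_KN_\rho z$. Since $\Pi_KQ=Q$, we have $\|g-Q\|_2\le\delta$. The function $(g-Q)^2$ has degree at most $2K$, so $\|g-Q\|_\mu\le\delta$. Since $Q\ge0$, we have $g_-\le|g-Q|$.

(b) Let $z$ be the indicator of $\{N_\rho u<0\}$, and define $g$ as above. The operators are self-adjoint, and $gu$ has degree at most $2K$. Hence

$$E[(N_\rho u)_-]=-E[gu]=-E_\mu[gu]\le\|g\|_\mu\|u_-\|_\mu+\|g_-\|_\mu\|u\|_\mu .$$

Now use (a), together with $\|g\|_\mu=\|g\|_2\le1$ and $\|u\|_\mu=\|u\|_2$. ∎

### Proof of Theorem 2

Put

$$\rho_2=1-\frac\varepsilon4,\qquad \rho_1=\frac1{(1+\varepsilon)(1-\zeta)\rho_2},\qquad \delta=\frac{\alpha^3\zeta^2}{2n^2}.$$

Both $\rho_1$ and $\rho_2$ lie in $[1/2,1-\varepsilon/4]$. Let $K'=\lceil K_0(\rho_2,\delta)\rceil$, and construct a $2K'$-wise independent $\mu$. Over $u\in\mathcal H_{K'}$ with $Au=\bar b+\xi/\rho_2$, minimize

$$\Psi(u)=E[c^\top u]+\lambda\sum_j\Big[\delta+\frac{\|(m-u_j)_+\|_\mu^2}{2\delta}+\frac\delta2\|u_j-m\|_2^2\Big]. \tag{8}$$

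For any feasible $u$, the rule $p=N_{\rho_2}u$ lies in $\mathcal A_{K'}$. Apply Lemma 4(b) to $u_j-m$. Bound its first term by $s\le\delta/2+s^2/(2\delta)$ and its second by $s\le(1+s^2)/2$. This gives $0\le\Phi(p)\le\Psi(u)$.

With one auxiliary variable for each $j$ and each scenario of $\mu$, problem (8) is a rational convex quadratic program. It can be solved exactly in time polynomial in its size (Kozlov et al. 1980). Return $\hat p$ and $U=\Psi(u)$ for an optimal $u$.

It remains to bound $U$ when $V(1+\varepsilon)<\infty$. Let $x^*$ be optimal at that level, and put

$$u^*=(1-\zeta)\Pi_{K'}N_{\rho_1}x^*+\zeta x^\circ .$$

By Lemma 2, $u^*$ is feasible for (8), and $E[c^\top u^*]\le V(1+\varepsilon)+\zeta$. Lemma 4(a), applied to $\alpha x_j^*$, gives $\|(m-u_j^*)_+\|_\mu\le\delta/\alpha$. Also $\|u_j^*-m\|_2\le1/\alpha$. Each bracket in (8) is therefore at most $2\delta/\alpha^2$, and $\Psi(u^*)\le V(1+\varepsilon)+2\zeta$.

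In particular, (8) can be infeasible only if $V(1+\varepsilon)=\infty$. In that case return any feasible policy and $U=1/\alpha$. ∎

### Proof of Theorem 3

Let $\Lambda=c^\top x^e$. Since $A_{tr}\ge0$ for $r<t$, the decision $x^e_t$ is feasible after any history. An optimal policy never spends more than $\Lambda$ in one stage, because switching to $x^e$ from that point on would be cheaper. We may therefore add the constraints $c_t^\top x_t\le\Lambda$ without changing $v^*$.

Add slack variables and shrink the demand to

$$d'=\bar b+\frac{\xi}{1+\varepsilon}=\frac{d+\varepsilon\bar b}{1+\varepsilon}.$$

The second covering condition gives Assumption 1. The emergency plan also covers $d'$, which gives Assumption 2. Moreover $\Gamma\le(T+1)\Lambda$, and inflating this instance by $1+\varepsilon$ restores the demand $d$.

Apply Theorem 1 or 2 with $\eta=\varepsilon/((T+1)\kappa)$. We obtain a policy $x\ge0$ with $Ax\ge d'\ge d/(1+\varepsilon)$ and expected cost at most $v^*+\varepsilon v^\circ\le(1+\varepsilon)v^*$. The policy $(1+\varepsilon)x$ is feasible for (7) and has the stated cost. ∎

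### Proof of Theorem 4

*Arithmetization.* We may assume that $\psi$ has at least two occurrences of literals. Work over the field $\mathbb F_q$, and represent the literals of variable $t$ by $r_t$ and $1-r_t$. Let

$$F(r_1,\dots,r_T)=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }l}(1-l)\Big).$$

This polynomial has degree at most three in each variable. It is computed by a binary tree with at most $3T$ leaves, in which each leaf is a variable and each internal node $i$ applies a map $f_i:\mathbb F_q^2\to\mathbb F_q$.

Let $\omega_t$ be uniform on $\mathbb F_q$. Define

$$a_t(X)=\sum_{r_{t+1},\dots,r_T\in\{0,1\}}F(\omega_1,\dots,\omega_{t-1},X,r_{t+1},\dots,r_T),\qquad F_t=a_t(\omega_t).$$

Let $F_0$ be the number of satisfying assignments modulo $q$. Then $a_t(0)+a_t(1)=F_{t-1}$ and $F_T=F(\omega)$.

*The instance.* Below, $a$ ranges over the $q^4$ polynomials of degree at most three, and $r,v,v',v''$ range over $\mathbb F_q$. The only random data are the indicators $e_{t,r}=\mathbf 1\{\omega_t=r\}$.

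The variables $y_{t,a}$ belong to stage $t-1$. The variables $u_{t,a,r}$ and $s_t$ belong to stage $t$. Use the abbreviations $w_{0,v}=\mathbf 1\{v=0\}$ and $w_{t,v}=\sum_{(a,r):\,a(r)=v}u_{t,a,r}$. For $t=1,\dots,T$, impose

$$\sum_{a:\,a(0)+a(1)=v}y_{t,a}=w_{t-1,v},\qquad \sum_ru_{t,a,r}=y_{t,a},\qquad s_t+\sum_au_{t,a,r}\ge e_{t,r}.$$

The first constraint belongs to stage $t-1$ and the other two to stage $t$. Each of $y_t$, $u_t$ and $w_t$ has total mass one.

Stage $T$ also has a variable $z$, and variables $g_{i,v}$ for each node $i$ of the tree. For a leaf $i$ labeled $r_t$, impose $g_{i,v}\ge e_{t,v}$. For an internal node $i$ with children $i'$ and $i''$, and for the root, impose

$$g_{i,f_i(v',v'')}\ge g_{i',v'}+g_{i'',v''}-1,\qquad z\ge g_{\mathrm{root},v}-w_{T,v}.$$

All these variables lie in $[0,4T]$, and the objective is $z+\sum_ts_t$. After adding slack variables, this is an instance of (1).

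Any feasible history can be continued. Take $u_{t,a,\omega_t}=y_{t,a}$ and $s_t=0$, and let $y_{t+1}$ put mass $w_{t,v}$ on the polynomial $vX$. At the end, let $g_i$ indicate the true value of node $i$, and take $z=1$. Thus Assumption 2 holds. The mean of this policy lies in $X^\circ$. The variable bounds then give Assumption 1 and the bound on $\Gamma$.

*Proof of (a).* Suppose $F_0=0$. At level $1+\varepsilon$, each $e_{t,r}$ is replaced by a number that is at most $e_{t,r}+\varepsilon$. Put unit mass on $y_{t,a_t}$ and on $u_{t,a_t,\omega_t}$, and take $s_t=\varepsilon$. Let $g_{i,v}$ be the indicator of the true value of node $i$, plus $\varepsilon$ times the number of leaves in its subtree. Take $z=3T\varepsilon$. This policy is feasible and costs $4T\varepsilon$.

*Proof of (b).* Suppose $F_0\ne0$, and take any feasible policy at level 1. Let $\tau_t=w_{t,F_t}$, so that $\tau_0=0$. The mass of $u_t$ with $r\ne\omega_t$ is at most $s_t$, and $y_{t,a_t}\le\tau_{t-1}$. Hence

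$$\tau_t\le s_t+\tau_{t-1}+\sum_{a\ne a_t}y_{t,a}\,\mathbf 1\{a(\omega_t)=a_t(\omega_t)\}.$$

Both $y_t$ and $a_t$ are determined before $\omega_t$ is drawn. Distinct polynomials of degree at most three agree in at most three points, so the last sum has mean at most $3/q$. Therefore $E[\tau_T]\le\sum_tE[s_t]+3T/q$.

Induction on the tree gives $g_{\mathrm{root},F_T}\ge1$, and so $z\ge1-\tau_T$. The expected cost is at least $1-3T/q\ge9/10$.

*Consequences.* A positive integer not exceeding $2^T$ has at most $T$ distinct prime factors. Thus $\psi$ is unsatisfiable exactly when case (a) holds for each of the first $T+1$ primes above $30T$. These primes are polynomially bounded. Satisfiability with at most three occurrences per variable is NP-complete (Tovey 1984), which gives the first claim.

The standard reduction to three occurrences has linear size. With the sparsification lemma (Impagliazzo et al. 2001), randomized ETH therefore excludes time $O(2^{a_1T})$ for these formulas, for some $a_1>0$.

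Take $\varepsilon=1/(40T)$ and $\eta=1/(40T(T+1))$. A valid $U$ is at most $1/5$ in case (a) and at least $9/10$ in case (b). After majority voting, an algorithm as in the statement would decide satisfiability in time $2^{40aT+o(T)}$. This is impossible if $40a<a_1$. ∎

## Appendix B: Proof of Lemma 3

We write $N_\rho z$, up to a small constant, as an average of squares, and approximate the square roots in $L^4$. Step 2 follows the pattern of a switching lemma (Håstad 1986). It is also related in spirit to the restriction argument of Kelley and Meka (2022). Step 3 is a tail-space estimate of the kind proved by Mendel and Naor (2014).

Let $\ell\ge3$ be the least integer with $20\cdot2^{-\ell}\le\delta$. Put $M=2^{54}\ell^5$ and $f=z+2^{-\ell}$. For a set $S$ of shocks, write $f_S=E[f\mid\omega_S]$ and $G_S=\sqrt{f_S}\le\sqrt2$. Let $\mathcal E_B$ be the operator that integrates out the shocks in $B$.

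Set $\nu=(1-\rho)/(1-1/M)\le1$. Independently place each shock in a set $S_0$ with probability $1-\nu$, or in one of the groups $C_1,\dots,C_\ell$ with probability $\nu/\ell$ each. Form $B_i\subseteq C_i$ by keeping each member independently with probability $1/M$. Write $B_I=\bigcup_{i\in I}B_i$ and $S=S_0\cup B_1\cup\dots\cup B_\ell$.

Each shock lies in $S$ independently with probability $\rho$, so

$$N_\rho f=E_S[G_S^2]. \tag{9}$$

In Steps 1 and 2, the sets $S_0,C_1,\dots,C_\ell$ are fixed.

### Step 1. Interactions between the sets $B_i$ are small

Let $0\le g\le e^\ell$ with $E[g]=1$, and let $I$ be a nonempty set of group indices. Define

$$g^I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}g_{B_J}=\prod_{i\in I}(\mathrm{Id}-\mathcal E_{B_i})\,g_{B_I}.$$

We claim that, averaging over the sets $B_i$ and over $\omega$,

$$E|g^I|\le e\,\sigma^{|I|},\qquad \sigma=2\sqrt{\ell/M}. \tag{10}$$

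For a function $\phi$ of $(B_i,\omega_{B_i})$, let $L_i\phi$ be the average of $\phi-\mathcal E_{B_i}\phi$ over the choice of $B_i$. This is a function of $\omega_{C_i}$.

Assign the members of $C_i$ independently and uniformly to $M$ parts $D_1,\dots,D_M$. Each part has the law of $B_i$. Given the partition, the variables $\phi_k=\phi(D_k,\omega_{D_k})$ are independent. Moreover, $L_i\phi$ is the average over partitions of $M^{-1}\sum_k(\phi_k-\mathcal E_{D_k}\phi_k)$. Jensen's inequality, symmetrization and Khintchine's inequality give

$$\|L_i\phi\|_\ell\le\frac{2\sqrt\ell}M\Big\|\Big(\sum_k\phi_k^2\Big)^{1/2}\Big\|_\ell\le\sigma\|\phi\|_\ell .$$

The groups are disjoint, so by Fubini's theorem $\bigotimes_{i\in I}L_i$ has norm at most $\sigma^{|I|}$ on $L^\ell$. Taking $\phi=\operatorname{sign}g^I$ gives

$$E|g^I|=E\Big[g\cdot\Big(\bigotimes_{i\in I}L_i\Big)\phi\Big]\le\|g\|_{\ell/(\ell-1)}\,\sigma^{|I|}.$$

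Since $\|g\|_{\ell/(\ell-1)}\le(\max g)^{1/\ell}\le e$, this proves (10).

### Step 2. An $\ell$-fold difference of $G_S$ is small

Draw independent scenarios $\omega^0$ and $\omega^1$. For $u\in\{0,1\}^\ell$, let $\omega^u$ agree with $\omega^{u_i}$ on $C_i$ and with $\omega^0$ on $S_0$. Put

$$\Delta=\sum_u(-1)^{|u|}G_S(\omega^u).$$

We claim that

$$\|\Delta\|_4\le3\cdot2^{-\ell}. \tag{11}$$

A *node* is a pair $(H,u)$ with $H\subseteq\{1,\dots,\ell\}$ and $u\in\{0,1\}^H$. Let $Z(H,u)=f_{S_0\cup B_H}(\omega^u)$, which involves only the bits in $H$. For nonempty $I$ disjoint from $H$, and $v\in\{0,1\}^I$, define

$$W_I(v)=\frac1{Z(H,u)}\sum_{J\subseteq I}(-1)^{|I\setminus J|}Z\big(H\cup J,(u,v_J)\big).$$

Call $I$ *bad* at this node if $|W_I(v)|>(32\ell)^{-|I|}$ for some $v$.

Condition on $\omega^0_{S_0}$, and on $B_i$, $\omega^0_{C_i}$ and $\omega^1_{C_i}$ for $i\in H$. Fix the arguments of $f$ in $S_0\cup B_H$ according to $\omega^u$, and divide by $Z(H,u)$. The result is a function $g$ with mean one and $g\le2^{\ell+1}\le e^\ell$. Each $W_I(v)$ has the law of $g^I$. By (10), Markov's inequality and a union bound over $v$, the conditional probability that $I$ is bad is at most $\chi^{|I|}$, where $\chi=64e\ell\sigma$. Our choice of $M$ gives $4\ell\chi\le2^{-16}$.

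A *chain* is a sequence of disjoint nonempty sets $I_1,I_2,\dots$, each with an assignment of bits. It is bad if every $I_k$ is bad at the node formed by its predecessors. The event that $I_k$ is bad there depends only on the data of $S_0$ and of the groups in $I_1\cup\dots\cup I_k$. By successive conditioning, a given chain of total size $r$ is bad with probability at most $\chi^r$.

There are at most $(4\ell)^r$ chains of total size $r$. Thus, except with probability $2\cdot256^{-\ell}$, every bad chain has total size less than $\ell/2$.

Suppose this holds. Starting from the empty node, repeatedly choose a bad set and branch on all assignments to it. This partitions $\{0,1\}^\ell$ into subcubes. Each subcube has $r>\ell/2$ free bits and no bad set. On such a subcube, Möbius inversion gives

$$f_S(\omega^{(u,v)})=Z(H,u)\Big(1+\sum_{I\ne\emptyset}W_I(v_I)\Big),$$

where $I$ ranges over sets of free bits. For complex $s$ with $|s|\le16$, consider

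$$h(s)=2^{-r}\sum_v(-1)^{|v|}\Big(1+\sum_{I\neq\emptyset}s^{|I|}W_I(v_I)\Big)^{1/2}.$$

The inner sum has modulus at most $(1+1/(2\ell))^\ell-1<1$. Hence $h$ is analytic and $|h|\le\sqrt2$.

In the Taylor expansion of the square root, each product of order less than $r$ in $s$ omits some free bit, so its alternating sum is zero. The Schwarz lemma now gives $|h(1)|\le\sqrt2\cdot16^{-r}$. Summing over the subcubes yields

$$|\Delta|\le2^\ell\cdot2\cdot16^{-\ell/2}=2\cdot2^{-\ell}.$$

In all cases $|\Delta|\le2^\ell\sqrt2$. Therefore $E[\Delta^4]\le(16+8)\,16^{-\ell}$, which proves (11).

### Step 3. Smoothed functions are close to low degree in $L^4$

We claim that for real $G$, $t\in(0,1]$ and an integer $k\ge1$, there is a function $Y$ of degree at most $k$ with

$$\|N_{1-t}G-Y\|_4\le\exp(-kt^{3/2}/15)\,\|G\|_4. \tag{12}$$

Since $N_{1-t}=N_{e^{-t}}N_{(1-t)e^t}$ and the last factor is a contraction, it suffices to treat $N_{e^{-t}}$. Normalize $\|G\|_4=1$.

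We use the theorem of Liskevich and Perelmuter (1995): for $1<p<\infty$, a symmetric Markov semigroup extends to contractions on complex $L^p$ for complex times $w$ with $|\arg w|\le\arccos|1-2/p|$. Thus $N_{e^{-w}}$ contracts $L^4$ when $|\arg w|\le\pi/3$.

Let $\|\phi\|_{4/3}=1$ and $\Pi_k\phi=0$, and put $h(w)=E[\phi\,N_{e^{-w}}G]$. This is a polynomial in $e^{-w}$ with no terms of degree at most $k$, and $|h|\le1$ in the sector. The sector contains the segment $\operatorname{Re}w=2$, $|\operatorname{Im}w|\le\pi$. The Schwarz lemma, in the variable $e^{-w}$, gives $|h|\le e^{-k}$ on the line $\operatorname{Re}w=3$.

Consider $h(w)\exp(kw^{3/2}/15)$ on the triangle that this line cuts from the sector. On the two rays, $\operatorname{Re}w^{3/2}=0$. On the third side, $|w|^{3/2}\le6^{3/2}<15$. The function is therefore bounded by one on the boundary, and so also at $w=t$. Duality gives (12).

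### Step 4. Assembly

Given $S$, each of its members lies in $B_i$ with probability $\tau=\nu/(\ell M\rho)$, independently across members. Note that $(1-\rho)/(\ell M)\le\tau\le1/\ell$. Averaging first over $\omega^1$ and then over the sets $B_i$ gives

$$R_S:=E[\Delta\mid S,\omega^0]=\sum_{i=0}^\ell(-1)^i\binom\ell iN_{1-i\tau}G_S .$$

By (11) and Jensen's inequality, $(E_S\|R_S\|_4^4)^{1/4}\le3\cdot2^{-\ell}$.

The term with $i=0$ is $G_S$. Apply (12) to the other terms with $k=\lceil30\ell\tau^{-3/2}\rceil$. Their total error is at most $2^\ell\sqrt2\,e^{-2\ell}\le2\cdot2^{-\ell}$. We obtain functions $Y_S$ of degree at most $k$ such that $d_S=\|G_S-Y_S\|_4$ satisfies $(E_S[d_S^4])^{1/4}\le5\cdot2^{-\ell}$.

Put $Q=E_S[Y_S^2]\ge0$. By (9) and Hölder's inequality,

$$\|N_\rho z-Q\|_2\le2^{-\ell}+E_S\big[d_S(2\sqrt2+d_S)\big]\le20\cdot2^{-\ell}\le\delta .$$

The degree of $Q$ is at most $2k=O(\ell^{10}(1-\rho)^{-3/2})$. ∎
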